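\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\loss}{\mathrm{loss}}

\title{Online Relative Error Embeddings of Arbitrary Kernel Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random Fourier features give each data point a short Euclidean code as soon as it arrives, and for the Gaussian kernel the codes preserve the kernel distance with relative error. For a general kernel, the known way to do this is to extend a Cholesky factorization, at a cost of order $n^2$ for each of $n$ points. We show that, for every fixed accuracy, nearly linear time per point suffices. Given any kernel as a black box, our algorithm assigns to each arriving point a code in $O(\eps^{-2}\log n)$ dimensions and never revises it. All values of a normalized kernel are preserved within $\eps$ in amortized time $n(\log n)^{O(1/\eps)}$ per point. Any fixed power $\alpha<1$ of the kernel distance is preserved with $(1+\eps)$-relative error in time $n(\log n)^{O_{\alpha,\eps}(1)}\log\cM$ per point, where $\cM$ is the spread of the distances. The linear dependence on $n$ is necessary. For the power $\alpha=1$ we obtain relative error in time $n^{\omega-1}\poly(\log(n\cM)/\eps)$ per point, where $\omega$ is the exponent of matrix multiplication.
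\end{abstract}

\section{Introduction}

Kernel methods see their data only through a positive semidefinite kernel $K$. Every such kernel has the form $K(x,y)=\ip{\phi(x)}{\phi(y)}$ for a map $\phi$ into a Hilbert space, and so it defines the \emph{kernel distance}
\[
D_K(x,y)=\|\phi(x)-\phi(y)\|=\sqrt{K(x,x)+K(y,y)-2K(x,y)}.
\]
By the Johnson--Lindenstrauss (JL) Lemma~\cite{JL}, any $n$ points have codes in $O(\eps^{-2}\log n)$ dimensions that preserve $D_K$ within a factor $1\pm\eps$. The difficulty is to compute the codes, because $\phi(x)$ comes with no coordinates to project.

For the Gaussian kernel, Chen and Phillips~\cite{CP} proved that random Fourier features~\cite{RR} are such codes. They stress that these features can be used in a stream, before the rest of the data is known. They also observe that no such construction is available for a general kernel, where one falls back on decomposing the whole Gram matrix in $O(n^3)$ time. This paper is about the general case.

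A black-box kernel has no efficient feature map that is independent of the data (see~\cite{BBV} and Section~\ref{sec:lb}). What a stream requires is less. In an \emph{online embedding} the points $x_1,\dots,x_n$ arrive one at a time. The algorithm may evaluate $K$ on the points seen so far. It must output the code $y_t\in\R^m$ before it sees $x_{t+1}$, and it may never change that code.

There is a classical solution, which we call the \emph{exact method}: compute the next row of the Cholesky factor of the Gram matrix and multiply it by a fixed Gaussian matrix. This takes $\Theta(n^2)$ operations per point, although a point brings only $n$ new kernel values. Fast matrix multiplication does not apply directly, since each triangular system must be solved before the next right-hand side is known. For exact online matrix--vector products, essentially quadratic time is conjectured to be necessary~\cite{OMv}. We ask whether online embeddings share this barrier.

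\subsection{Existing Embeddings of Kernel Distances}

Data-independent maps use a formula for the kernel. Cheng et al.~\cite{CJWW} extended the relative error bound of~\cite{CP} to analytic shift-invariant kernels. They also showed that it fails for the Laplacian kernel, for which they gave a different map. For the Gaussian kernel there are extensions to point sets~\cite{PT}, subspaces~\cite{AKK} and manifolds~\cite{DD}, and faster implementations~\cite{MSW}.

Methods for general kernels use the data. Landmark maps preserve margins~\cite{BBV}, or an inner product weighted by the data distribution~\cite{KS}. Online Nystr\"om methods~\cite{EMM,CLV} spend time quadratic in the size of their dictionary on each point, and that size can be $n$. Sparse Cholesky factors are fast and provably accurate for suitable kernels on low-dimensional domains, when the order of the points can be chosen~\cite{SKO}. Terminal embeddings~\cite{NN} extend an embedding to new points, but do not preserve the distances between the new points. The online model itself has been studied for general metrics, where the question is the distortion~\cite{IMSZ}.

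We know of no earlier online embedding that is accurate on all pairs, for all kernels, and uses $n^{2-\Omega(1)}$ time per point, even with constant additive error.

\subsection{Our Results}

We give three online embeddings. Each works for every kernel, succeeds on all pairs $i,j$ with high probability, and has dimension $m=O(\eps^{-2}\log n)$. Times are amortized. We write $\cM\ge2$ for a bound on the ratio of the largest to the smallest nonzero kernel distance in the data.

Our main construction is in Sections~\ref{sec:split} and~\ref{sec:add}. For kernels with $K(x,x)\le1$, Theorem~\ref{thm:add} gives the guarantee of Rahimi and Recht,
\[
|\ip{y_i}{y_j}-K(x_i,x_j)|\le\eps ,
\]
in time $n(\log n)^{O(1/\eps)}$ per point. We then turn to relative error,
\begin{equation}\label{eq:rel}
(1-\eps)D_K(x_i,x_j)^\alpha\le\|y_i-y_j\|\le(1+\eps)D_K(x_i,x_j)^\alpha .
\end{equation}
In Section~\ref{sec:snow} (Theorem~\ref{thm:snow}) we achieve \eqref{eq:rel} for any fixed $\alpha\in(0,1)$ in time $n(\log n)^{O_{\alpha,\eps}(1)}\log\cM$ per point. Thus every kernel distance can be read off from two codes with relative error; for $\alpha=1/2$ the estimate is $\|y_i-y_j\|^2$. Section~\ref{sec:lb} shows that $\Omega(n)$ kernel evaluations per point are necessary for either guarantee. So for fixed $\alpha$ and $\eps$ both running times are optimal up to logarithmic factors. Neither uses fast matrix multiplication.

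In Section~\ref{sec:one} (Theorem~\ref{thm:one}) a different algorithm achieves \eqref{eq:rel} for $\alpha=1$ in time $n^{\omega-1}\poly(\log(n\cM)/\eps)$ per point. Here $\omega>2$ is any number such that $N\times N$ matrices can be multiplied in time $O(N^\omega)$. One may take $\omega=2.372$~\cite{ADV}, and a recent preprint~\cite{OAI} announces that any $\omega>9/4$ will do. We do not obtain nearly linear time for $\alpha=1$.

\subsection{Implications for Learning and Data Analysis}

\paragraph{Search and clustering in a stream.}
Since codes are final, they can be passed at once to any Euclidean data structure or streaming algorithm. Nearest neighbors, $k$-center clustering and minimum spanning trees depend only on the order of the distances, so Theorem~\ref{thm:snow} solves their kernel versions within a factor $1+O(\eps)$ by reduction to the Euclidean ones. Theorem~\ref{thm:one} also preserves the cost of every matching and the kernel $k$-means cost of every partition, since these are positive combinations of distances or of their squares.

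\paragraph{Distances between point sets.}
For any two probability distributions on the data, the averages of the codes of Theorem~\ref{thm:add} give their squared kernel distance (maximum mean discrepancy) within $4\eps$.

\section{Basic Tools}\label{sec:basic}

The input sequence is arbitrary but does not depend on the random choices of the algorithm. The algorithm knows $n$, and we assume $n=2^\ell$ with $\ell\ge2$. For relative error it also knows the range of the distances, which we scale to lie in $\{0\}\cup[1,\cM]$. We write $d(i,j)=D_K(x_i,x_j)$. Kernel evaluations, exact real arithmetic, elementary functions, and uniform or Gaussian samples have unit cost. \emph{With high probability} means with probability $1-n^{-c}$ for any desired constant $c$. The exact method meets any time bound below that exceeds $n^3$ in total. So we may assume that all parameters, and the number of calls to each subroutine, are at most polynomial in $n$ (for $\cM$, this refers to $\log\cM$). Union bounds are left implicit.

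A \emph{Gaussian projection} is a matrix $\Pi$ with $m$ rows and independent $\mathcal N(0,1/m)$ entries. We use two standard facts~\cite{Woo}, each holding with high probability. If $m\ge C\zeta^{-2}\log n$, then $|\ip{\Pi u}{\Pi u'}-\ip u{u'}|\le\zeta\|u\|\|u'\|$ for all pairs among $\poly(n)$ fixed vectors. If $m\ge C\zeta^{-2}(b+\log n)$, then $\|\Pi u\|^2=(1\pm\zeta)\|u\|^2$ on all of a fixed $b$-dimensional subspace. By the first fact, any online embedding can be reduced to $O(\eps^{-2}\log n)$ dimensions as a last step.

\paragraph{Embedding a batch.}
If all vectors are known in advance, additive error is easy. The following is the Gibbs sampler for a Gaussian~\cite{GS}, analyzed like the randomized Kaczmarz method~\cite{SV}.

\begin{lemma}\label{lem:batch}
Given the Gram matrix of vectors $u_1,\dots,u_N$ of norm at most $1$, one can compute $w_1,\dots,w_N\in\R^{m}$, where $m=O(\zeta^{-2}\log n)$, in time $N^2\poly(\log n/\zeta)$, such that with high probability $|\ip{w_i}{w_j}-\ip{u_i}{u_j}|\le\zeta$ for all $i,j$.
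\end{lemma}
\begin{proof}
By scaling we may assume that the $u_i$ are unit vectors, and error $O(\zeta)$ suffices. Let $a_i=\sqrt{1-\zeta}\,u_i\oplus\sqrt\zeta\,e_i$, with $e_i$ orthonormal. These are unit vectors whose inner products are within $\zeta$ of those of the $u_i$. Their Gram matrix is at least $\zeta I$, so $\sum_ia_ia_i^T\succeq\zeta I$ on their span $V$.

Start with the zero map $W:V\to\R^m$. In each step choose $j$ uniformly, draw $g\sim\mathcal N(0,I/m)$, and replace $W$ by $W(I-a_ja_j^T)+ga_j^T$. We keep only the vectors $w_i=Wa_i$. A step adds $\ip{a_i}{a_j}(g-w_j)$ to $w_i$, so it costs $O(Nm)$.

Apply the same steps to a map $W^*$ that starts as a Gaussian projection on $V$. A step resamples one column in an orthonormal basis, so $W^*$ remains a Gaussian projection. The difference $Z=W^*-W$ becomes $Z(I-a_ja_j^T)$. Hence $\|Z\|_F^2$ drops by $\|Za_j\|^2$, which on average is at least $(\zeta/N)\|Z\|_F^2$. Initially $\E\|Z\|_F^2=N$. After $O((N/\zeta)\log n)$ steps, Markov's inequality gives $\|Z\|_F\le\zeta$ with high probability. Since $W^*$ preserves the inner products of the $a_i$ within $\zeta$, the lemma follows.
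\end{proof}

\paragraph{Smooth weights.}
To pass from additive to relative error we need an online partition of unity. We use exponentially distributed radii~\cite{Bar}, softened as in~\cite{LN}.

\begin{lemma}\label{lem:weights}
For any $\rho>0$ one can compute online, in time $O(n)$ per point, probability vectors $\pi_t$ on $\{1,\dots,t\}$ with the following properties, with high probability. The support of $\pi_t$ has $O(\log n)$ elements $a$, all with $d(a,t)\le\rho$. For all $i,j$ we have $\|\pi_i-\pi_j\|_1\le\beta\,d(i,j)/\rho$, where $\beta=O(\log^2n)$.
\end{lemma}
\begin{proof}
Let $k=\lceil C\log n\rceil$ and $\theta=\rho/(k+1)$. Let $R_a=\theta(1+E_a)$, where the $E_a$ are independent exponential variables of mean $1$. Put
\[
b_a(t)=\min\{1,(R_a-d(a,t))_+/\theta\},\qquad \pi_t(a)=b_a(t)\prod_{a'<a}(1-b_{a'}(t)).
\]
Since $b_t(t)=1$, this is a probability vector on $\{1,\dots,t\}$. With high probability all $R_a\le\rho$. Given $b_a(t)>0$, we have $b_a(t)=1$ with probability at least $1/e$, independently for each $a$. So the support of $\pi_t$ has more than $k$ elements with probability at most $(1-1/e)^k$.

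Now fix the radii. Then $\pi_t$ is the law of the first $a$ with $U_a<b_a(t)$, for independent uniform $U_a\in[0,1]$. If this index differs for $i$ and $j$, then $U_a$ lies between $b_a(i)$ and $b_a(j)$ for some $a$ in the support of $\pi_i$ or of $\pi_j$. This has probability at most $2k\,d(i,j)/\theta$, so we can take $\beta=4k(k+1)$.
\end{proof}

\paragraph{Roadmap.}
As in the logarithmic method~\cite{BS}, we can afford a batch embedding for each dyadic interval of time once it has ended. But these embeddings are unrelated to each other and to the codes already issued. We therefore cut each vector into a few pieces, each of which can be read from one finished batch. The pieces of different vectors must match up, and the cutting rule has to be nonlinear in order to be sparse. The rule in Section~\ref{sec:split} is an odd contraction. For such a map, inner products are preserved as soon as norms are, so we only have to follow one vector at a time. The rule is applied on $\log n$ levels. Its loss on each level is charged to a piece that leaves the recursion there, and so the losses do not accumulate.

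\section{A Lower Bound on Kernel Evaluations}\label{sec:lb}

The following standard argument applies even to offline algorithms.

\begin{theorem}
Suppose an algorithm achieves \eqref{eq:rel} for some $\alpha>0$ and $\eps<1$, or additive error less than $1/2$, with probability $2/3$ for every kernel on $n$ points. Then it makes at least $\frac13\binom n2$ kernel evaluations in the worst case.
\end{theorem}
\begin{proof}
Compare the kernel in which the $\phi(x_t)$ are orthonormal with the kernel in which a uniformly random pair of them is made equal. The two differ only on that pair, and no output is correct for both. An algorithm with $q$ evaluations runs identically on both, except with probability $q/\binom n2$. Hence $\frac23+\frac23\le1+q/\binom n2$.
\end{proof}

\section{Splitting a Vector Against a Dictionary}\label{sec:split}

Fix a finite set $\cA$ of unit vectors in a real Hilbert space $\cH$, called the \emph{dictionary}. For $\tau>0$ let
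\[
B_\tau=\{r\in\cH:\ |\ip ra|\le\tau\text{ for all }a\in\cA\}.
\]
Let $r_\tau(x)$ be the point of $B_\tau$ nearest to $x$, and put $p_\tau(x)=x-r_\tau(x)$. These are the residual and the fit of the lasso~\cite{Tib}. They are not orthogonal, and we write $c_\tau(x)=\ip{p_\tau(x)}{r_\tau(x)}$. The next lemma shows that $c_\tau(x)$ can be large only for a few scales of $\tau$.

\begin{lemma}\label{lem:lasso}
\begin{enumerate}
\item[(a)] The map $x\mapsto(p_\tau(x),r_\tau(x))\in\cH\oplus\cH$ is odd and $1$-Lipschitz.
\item[(b)] $c_\tau(x)=\max_{b\in B_\tau}\ip{p_\tau(x)}b\ge0$.
\item[(c)] For $0<s<s'$ we have $\int_s^{s'}2c_\tau(x)\,\frac{d\tau}\tau=\|p_s(x)\|^2-\|p_{s'}(x)\|^2\le\|x\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $p,r$ for the two parts of $x$, and $p',r'$ for those of $x'$. The nearest point satisfies $\ip p{b-r}\le0$ for all $b\in B_\tau$, which is (b). It follows that $\ip{p-p'}{r-r'}\ge0$, so $\|p-p'\|^2+\|r-r'\|^2\le\|x-x'\|^2$. Together with $B_\tau=-B_\tau$ this gives (a).

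For (c), let $h(q)=\sup_{b\in B_1}\ip qb$. For every $q$,
\[
\ip qx-\tfrac12\|q\|^2-\tau h(q)\le\ip q{x-r}-\tfrac12\|q\|^2\le\tfrac12\|p\|^2,
\]
and by (b) equality holds at $q=p$. So $\frac12\|p_\tau(x)\|^2$ is a maximum of affine functions of $\tau$. It is therefore convex, with subgradient $-h(p_\tau(x))=-c_\tau(x)/\tau$. Integrating gives the identity, and $\|p_s(x)\|\le\|x\|$ by (a).
\end{proof}

\paragraph{The three-way split.}
Given thresholds $\sigma\ge\tau$, write $x=x^L+x^S+x^R$, where
\[
x^L=p_\sigma(x),\qquad x^S=p_\tau(r_\sigma(x)),\qquad x^R=r_\tau(r_\sigma(x)).
\]
The dictionary explains $x^L$ easily, explains $x^S$ with more effort, and barely sees $x^R$. In the next section these pieces will go left, stop, and go right in a tree. By Lemma~\ref{lem:lasso}(a), the split is an odd $1$-Lipschitz map into $\cH^3$. It loses the energy
\[
\loss(x)=\|x\|^2-\|x^L\|^2-\|x^S\|^2-\|x^R\|^2=2c_\sigma(x)+2c_\tau(r_\sigma(x)).
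\]
We choose the thresholds at random. Fix $\tau_0>0$ and $\kappa\in(0,1/4]$, and let $L=\kappa^{-1}\ln(\ell+1)$. Let $U,U'$ be independent with density $\kappa(1+1/\ell)e^{-\kappa s}$ on $[0,L]$, and set
\begin{equation}\label{eq:thr}
\sigma=\tau_0e^{U},\qquad\tau=\tau_0e^{-U'}.
\end{equation}
Stopping between two noisy thresholds is borrowed from differential privacy, where it is applied to scalars~\cite{BSU}. Spreading a nonlinear transition over many scales goes back to~\cite{KP}.

\begin{lemma}\label{lem:loss}
For every fixed $x$ and $\cA$, we have $\E[\loss(x)]\le3\kappa\left(\E\|x^S\|^2+\|x\|^2/\ell\right)$.
\end{lemma}
\begin{proof}
The density of $U$ at $s$ equals $\kappa\Pr[U>s]+\kappa/\ell$. So every $f\ge0$ on $[0,L]$ satisfies
\begin{equation}\label{eq:ibp}
\E f(U)=\kappa\,\E\int_0^Uf+\frac\kappa\ell\int_0^Lf .
\end{equation}
Take $f(s)=2c_{\tau_0e^s}(x)$. By Lemma~\ref{lem:lasso}(c),
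\[
\E[2c_\sigma(x)]\le\kappa\,\E\left[\|p_{\tau_0}(x)\|^2-\|x^L\|^2\right]+\kappa\|x\|^2/\ell .
\]
Since $x^R\in B_{\tau_0}$, we have $\|p_{\tau_0}(x)\|\le\|x^L+x^S\|$. Since $r_\sigma(x)$ and $-x^R$ both lie in $B_\sigma$, Lemma~\ref{lem:lasso}(b) gives $\ip{x^L}{x^S}=\ip{x^L}{r_\sigma(x)-x^R}\le2c_\sigma(x)$. So the bracket is at most $\|x^S\|^2+4c_\sigma(x)$. As $\kappa\le1/4$, rearranging gives
\[
\E[2c_\sigma(x)]\le2\kappa\left(\E\|x^S\|^2+\|x\|^2/\ell\right).
\]
Next condition on $\sigma$, put $r=r_\sigma(x)$, and apply \eqref{eq:ibp} to $U'$ with $f(s)=2c_{\tau_0e^{-s}}(r)$. By Lemma~\ref{lem:lasso}(c), $\int_0^{U'}f\le\|p_\tau(r)\|^2=\|x^S\|^2$ and $\int_0^Lf\le\|x\|^2$. Hence $\E[2c_\tau(r)]\le\kappa(\E\|x^S\|^2+\|x\|^2/\ell)$. Add the two bounds.
\end{proof}

\paragraph{Computing the split.}
The fit has a sparse approximation that can be found from inner products alone.

\begin{lemma}\label{lem:fw}
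Let $\|x\|\le3$ and $\tau,\gamma\in(0,1)$. A deterministic algorithm finds, in $k=O(\tau^{-2}\gamma^{-2})$ steps, a vector $q$ with $\|q-p_\tau(x)\|\le\gamma$. It is a combination of at most $k$ elements of $\cA$, with coefficients of $\ell_1$-norm at most $5/\tau$. Each step needs only the inner products of $x-q$ with the elements of $\cA$, for the current $q$.
\end{lemma}
\begin{proof}
Let $\Lambda=5/\tau$. Minimize $G(q,s)=\frac12\|x-q\|^2+\tau s$ over the convex hull of $(0,0)$ and the points $(\pm\Lambda a,\Lambda)$, $a\in\cA$. Write $p=p_\tau(x)$ and $r=r_\tau(x)$. By the optimality conditions for projection onto a polyhedron, $p$ is a nonnegative combination of those vectors $\pm a$ with $\ip r{\pm a}=\tau$. The coefficients sum to $s^*=c_\tau(x)/\tau\le\|x\|^2/(2\tau)\le\Lambda$, so $(p,s^*)$ is feasible. Every feasible $(q,s)$ has $\tau s\ge\ip rq$, and therefore
\[
G(q,s)\ge\tfrac12\|r+p-q\|^2+\ip rq=G(p,s^*)+\tfrac12\|p-q\|^2 .
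\]
The Frank--Wolfe method, started at $(0,0)$, adds one vertex per step. After $k$ steps it is within $2C/(k+2)$ of the minimum, where $C$ is the curvature constant~\cite[Theorem 1]{Jag}. Here $C=\max\|q-q'\|^2\le4\Lambda^2$, so $k=\lceil16\Lambda^2/\gamma^2\rceil$ suffices.
\end{proof}

\section{Additive Error Bounds in Nearly Linear Time}\label{sec:add}

Let $v_t=\phi(x_t)$ have norm at most $1$. Besides $\eps\in(0,1)$ we carry a second accuracy $\eta\in(0,\eps]$, which will cost only a polynomial factor. Set
\[
\kappa=\frac\eps{28},\qquad\xi=\frac\eta{60\ell},\qquad\tau_0=\xi^2e^{-L},\qquad\tau_{\min}=\xi^2e^{-2L}=\xi^2(\ell+1)^{-2/\kappa}.
\]
The thresholds \eqref{eq:thr} then lie in $[\tau_{\min},\xi^2]$.

\paragraph{Routing a point.}
Consider the binary tree of dyadic intervals of $\{1,\dots,n\}$. Draw an independent pair $(\sigma,\tau)$ for each of the $\ell$ depths of internal nodes. Each internal node $I$ has a dictionary $\cA_I$, initially empty. At time $t$ we give $v_t$ to the root. An internal node $I$ with left child $I_1$ treats an incoming vector $x\ne0$ as follows.
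\begin{enumerate}
\item If $t\in I_1$, it adds $x/\|x\|$ to $\cA_I$ and passes all of $x$ to the left.
\item If $I_1$ ended before time $t$, then $\cA_I$ is final. The node computes an approximate three-way split of $x$ against $\cA_I$. It passes the first piece left, \emph{records} the second, and passes the third right.
\end{enumerate}
A leaf records what it receives. Nodes that begin after $t$ receive nothing, so no other case occurs. Let $Z_t\in\bigoplus_I\cH$ be the tuple of records made at time $t$, with zero where there is none.

The approximate split is computed as follows. If $\|x\|\le\tau_{\min}$, we use $(0,0,x)$, which is exact. Otherwise we apply Lemma~\ref{lem:fw} twice with $\gamma=\xi\tau_{\min}/3$. This gives $q\approx p_\sigma(x)$ and then $q'\approx p_\tau(x-q)$, and we use $(q,q',x-q-q')$. For $\|x\|\le2$, Lemma~\ref{lem:lasso}(a) shows that the error in $\cH^3$ is at most $\sqrt{1+(1+\sqrt2)^2}\,\gamma\le\xi\|x\|$.

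\paragraph{One map for all times.}
For the analysis, take the dictionaries as they are after time $n$. Define $\Phi:\cH\to\bigoplus_I\cH$ by routing a vector through the tree with the exact three-way split at \emph{every} internal node, and collecting the records. This map depends on the future, but the algorithm nearly computes it.

\begin{lemma}\label{lem:close}
For every $t$ and all thresholds, $\|Z_t-\Phi(v_t)\|\le\eta/20$. The vectors that reach any one depth at time $t$ have total squared norm at most $4$.
\end{lemma}
\begin{proof}
The \emph{state} at depth $k$ is the tuple of all records above depth $k$ and all vectors arriving at depth $k$. In the definition of $\Phi$, each state is a $1$-Lipschitz function of the previous one, and all states of $v_t$ have norm at most $1$. We show by induction that the computed state at depth $k$ is within $3\xi k\le\eta/20$ of the exact one. In particular it has norm at most $2$.

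It suffices to show that, on a state of norm at most $2$, the computed step differs from the exact step by at most $3\xi$. The nodes in case 2 contribute a squared error of at most $4\xi^2$ in total. At most one node is in case 1. There the final dictionary contains $x/\|x\|$, so $r=r_\sigma(x)$ satisfies
\[
\|r\|^2\le\|r\|^2+c_\sigma(x)=\ip rx\le\sigma\|x\|\le2\xi^2 .
\]
The squared distance from $(x,0,0)$ to the exact split is $\|r\|^2+\|x^S\|^2+\|x^R\|^2\le2\|r\|^2\le4\xi^2$. So the error of the step is at most $\sqrt8\,\xi$.
\end{proof}

\begin{lemma}\label{lem:ideal}
The map $\Phi$ is $1$-Lipschitz. The quantity $\lambda(v)=\|v\|^2-\|\Phi(v)\|^2\ge0$ satisfies $\E\lambda(v)\le6\kappa\|v\|^2$ for every fixed $v$. For all $v,v'$,
\[
|\ip{\Phi(v)}{\Phi(v')}-\ip v{v'}|\le\tfrac12\left(\lambda(v)+\lambda(v')\right).
\]
\end{lemma}
\begin{proof}
The map is a composition of odd $1$-Lipschitz maps. So $\|\Phi(v)\pm\Phi(v')\|^2\le\|v\pm v'\|^2$ for both signs, and expanding the squares gives the last claim.

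Let $x_I$ be the vector that reaches $I$ in the definition of $\Phi(v)$. Then $\lambda(v)=\sum_I\loss(x_I)$, summed over the internal nodes. What the algorithm delivers to $I$ is determined by the input and by the thresholds and dictionaries of the proper ancestors of $I$. By induction on the depth, $\cA_I$ therefore depends only on the input and the thresholds at smaller depths. The same is true of $x_I$. Conditioning on those thresholds, we may apply Lemma~\ref{lem:loss} at $I$. Summing over $I$ gives
\[
\E\lambda(v)\le3\kappa\,\E\Big[\sum_I\|x_I^S\|^2+\frac1\ell\sum_I\|x_I\|^2\Big].
\]
The first sum is part of $\|\Phi(v)\|^2\le\|v\|^2$. In the second sum, each of the $\ell$ depths contributes at most $\|v\|^2$.
\end{proof}

\paragraph{Where the records lie.}
We say that $v_t$, and the at most $\ell$ vectors added to dictionaries at time $t$, are \emph{registered} at time $t$. The \emph{home} of an internal node is its left child. The home of a leaf $\{b\}$ is the largest dyadic interval that ends at $b$.

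\begin{lemma}\label{lem:records}
There is $P=\poly(\ell/\tau_{\min})$ such that each $Z_t$ has at most $P$ nonzero records. For each of them, the home of its node ends by time $t$. The record is a known combination of at most $P$ vectors registered during that home, with coefficients of $\ell_1$-norm at most $P$. Routing a point takes time $n\,\poly(P)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:close}, at most $4/\tau_{\min}^2$ nodes at each depth receive a vector longer than $\tau_{\min}$. All other nodes pass their vector to one child. So at most $1+4\ell/\tau_{\min}^2$ nodes are visited at each depth.

We store every vector as a combination of registered vectors. A vector passed left from $I$ is stored as a combination of elements of $\cA_I$; in case 1 it is a multiple of the new element. A vector passed right is the incoming vector minus two combinations from Lemma~\ref{lem:fw}. So the number of terms and the $\ell_1$-norm stay below $\poly(\ell/\tau_{\min})$.

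A record at an internal node $I$ is made in case 2, and uses only $\cA_I$. These vectors were registered during the left child of $I$, which has ended. Now consider a record at a leaf $b\le t$ with home $J$. If $J$ is the root, there is nothing to prove. Otherwise $J$ is the left child of a node $I$, and the path from $J$ to $b$ turns only right. So the record uses only $\cA_I$ and dictionaries of nodes inside $J$. All of these vectors were registered during $J$.

Finally, we maintain the Gram matrix of the $N\le n(\ell+1)$ registered vectors. Each dictionary vector is a combination of at most $P$ vectors registered before it. So the row of $v_t$ can be filled in from the kernel values, in order of registration, in time $O(NP)$. The row of a new dictionary vector also costs $O(NP)$. With this matrix, one step of Lemma~\ref{lem:fw} costs $O(nP)$.
\end{proof}

\begin{theorem}\label{thm:add}
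Let $0<\eta\le\eps<1$, and let $K$ be any kernel with $K(x,x)\le1$. There is an online embedding into $O(\eps^{-2}\log n)$ dimensions, with total time $n^2(\log n)^{O(1/\eps)}\eta^{-O(1)}$, such that with high probability, for all $i,j$,
\[
|\ip{y_i}{y_j}-K(x_i,x_j)|\le\eps\qquad\text{and}\qquad\|y_i-y_j\|\le2D_K(x_i,x_j)+\eta .
\]
In particular, for $\eta=\eps$ the amortized time per point is $n(\log n)^{O(1/\eps)}$.
\end{theorem}
\begin{proof}
After routing $v_t$, take each dyadic interval $J$ that ends at $t$. Apply Lemma~\ref{lem:batch}, with $\zeta=(\eta/20)^2/P^3$, to the vectors registered during $J$, and store the result. In each record of $Z_t$, replace every registered vector by its image in the batch embedding of the record's home. By Lemma~\ref{lem:records} these images are available. We obtain an explicit vector $Y_t$, with one block of coordinates for each node and at most $P$ nonzero blocks. All records at a given node use the same batch embedding, so
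\[
|\ip{Y_i}{Y_j}-\ip{Z_i}{Z_j}|\le P\cdot P^2\zeta=(\eta/20)^2 .
\]
Combining this with Lemmas~\ref{lem:close} and~\ref{lem:ideal} gives
\[
|\ip{Y_i}{Y_j}-\ip{v_i}{v_j}|\le\tfrac12(\lambda(v_i)+\lambda(v_j))+\eta/5,\qquad\|Y_i-Y_j\|\le\|v_i-v_j\|+\eta/5 .
\]
Run $Q=O(\kappa^{-2}\log n)$ independent copies of the whole construction, concatenate their vectors $Y_t$, and divide by $\sqrt Q$. Since $\lambda(v_t)\in[0,1]$, Hoeffding's inequality shows that with high probability its average over the copies is at most $7\kappa=\eps/4$, for every $t$. So the concatenated vectors have inner product error less than $\eps/2$, and they satisfy the same distance bound. Let $y_t$ be their image under a fixed Gaussian projection to $O(\eps^{-2}\log n)$ dimensions. With high probability this changes their inner products by at most $\eps/2$ and at most doubles their distances.

Since $\sum_J|J|^2=O(n^2)$, all batch embeddings together take time $n^2\poly(P)$. So does the routing, and $P=(\log n)^{O(1/\eps)}\eta^{-O(1)}$.
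\end{proof}

\section{Relative Error Bounds for Powers of the Kernel Distance}\label{sec:snow}

Now $K$ is arbitrary. For each $\rho>0$, the Gaussian kernel $\exp(-d(i,j)^2/2\rho^2)$ on the vectors $\phi(x_t)$ is again a kernel. Its distance is $g(d(i,j)/\rho)$, where
\[
g(s)=\sqrt{2-2e^{-s^2/2}}\le\min\{s,\sqrt2\}.
\]
A power $d^{2\alpha}$ with $\alpha<1$ is a mixture of these squared Gaussian kernel distances~\cite{Sch}, a fact used for dimension reduction in~\cite{GK,BRS}. Large $\rho$ carries a large weight in the mixture. So each scale needs an embedding whose error vanishes at small distances.

\begin{lemma}\label{lem:scale}
Let $\rho>0$ and $0<\eta\le\delta<1$. In total time $n^2(\log n)^{O(1/\delta)}\eta^{-O(1)}$ one can compute vectors $z_t$ online such that, with high probability, every pair $i,j$ with $s=d(i,j)/\rho$ satisfies
\[
\big|\|z_i-z_j\|^2-g(s)^2\big|=O(\delta),\qquad
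\|z_i-z_j\|\le\begin{cases}9s&\text{if }s\ge\eta,\\5\beta s&\text{if }s<\eta.\end{cases}
\]
\end{lemma}
\begin{proof}
Let $y_t$ be the codes of Theorem~\ref{thm:add} for this Gaussian kernel, with accuracies $\delta$ and $\eta$. Then $\|y_i-y_j\|\le2s+\eta$. Let $\pi_t$ be the weights of Lemma~\ref{lem:weights} at scale $\eta\rho$, and put $z_t=\sum_a\pi_t(a)y_a$. We have $\|z_t-y_t\|\le3\eta$. This gives the first claim, and also $\|z_i-z_j\|\le2s+7\eta$, which settles $s\ge\eta$. If $s<\eta$, write $z_i-z_j=\sum_a(\pi_i(a)-\pi_j(a))(y_a-y_i)$. Every $a$ that contributes has $d(a,i)\le2\eta\rho$, and so $\|y_a-y_i\|\le5\eta$. The coefficients have $\ell_1$-norm at most $\beta s/\eta$.
\end{proof}

\begin{theorem}\label{thm:snow}
Fix $\alpha\in(0,1)$ and let $\eps\in(0,1)$. For any kernel, and points with kernel distances in $\{0\}\cup[1,\cM]$, there is an online embedding into $O(\eps^{-2}\log n)$ dimensions that satisfies \eqref{eq:rel} for all pairs with high probability. Its total time is $n^2(\log n)^{O_\alpha(\eps^{-1/(1-\alpha)})}\log\cM$.
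\end{theorem}
\begin{proof}
Constants in this proof depend on $\alpha$. It suffices to reach error $O(\eps)$ before the final Gaussian projection, and then to rescale $\eps$. Let $f(s)=g(s)^2s^{-2\alpha}$ and $A=\int_0^\infty f(s)\,ds/s$, which is finite and positive. Let $\rho_k=e^{\eps k}$ for $k\in\mathbb Z$. For a pair at distance $d>0$, put $s_k=d/\rho_k$. The function $\ln f$ is $2$-Lipschitz in $\ln s$, so
\begin{equation}\label{eq:sum}
\eps\sum_{k\in\mathbb Z}s_k^{-2\alpha}g(s_k)^2=(1\pm O(\eps))A .
\end{equation}
Set $s_-=\eps^{1/(2-2\alpha)}$, $s_+=\eps^{-1/(2\alpha)}$, $\delta=s_-^2$ and $\eta=\delta\beta^{-1/(1-\alpha)}$. For each $k$ with $1/s_+\le\rho_k\le\cM/s_-$, let $z_t^k$ be given by Lemma~\ref{lem:scale} at scale $\rho_k$. For all other $k$ let $z_t^k=0$. Put $y_t=\sqrt{\eps/A}\,\bigoplus_k\rho_k^\alpha z_t^k$. Pairs at distance zero get equal codes. For $d\in[1,\cM]$,
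\[
A\,\|y_i-y_j\|^2/d^{2\alpha}=\eps\sum_ks_k^{-2\alpha}\|z_i^k-z_j^k\|^2 .
\]
We compare this with \eqref{eq:sum} term by term. An omitted scale has $s_k>s_+$ or $s_k<s_-$. Summing geometric series, the differences total
\begin{itemize}
\item $O(\delta s_-^{-2\alpha})$ over the kept scales with $s_k\ge s_-$;
\item $O(s_+^{-2\alpha})$ over the omitted scales with $s_k>s_+$;
\item $O(s_-^{2-2\alpha})$ over all scales with $\eta\le s_k<s_-$;
\item $O(\beta^2\eta^{2-2\alpha})$ over all scales with $s_k<\eta$.
\end{itemize}
Each of these is $O(\eps)$. There are $O(\eps^{-1}\log(\cM/\eps))$ kept scales, and $1/\delta=\eps^{-1/(1-\alpha)}$, which gives the running time.
\end{proof}

\section{Relative Error Bounds for the Kernel Distance Itself}\label{sec:one}

For $\alpha=1$ the mixture above diverges. We use another reduction, which needs additive error $\eps/\poly(\log(n\cM))$. That is too small for Theorem~\ref{thm:add}, so we first give an online algorithm whose cost is polynomial in the accuracy.

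\paragraph{A sketched Cholesky recursion.}
We modify the block recursion for triangular factorization~\cite{BH}. The effect of the past on the next $b$ points is a Gram matrix of $b$ vectors, so a sketch with about $b$ rows can represent it. We scale the sketch so that it never overestimates, which keeps all conditional covariances positive definite. Approximation avoids the online matrix--vector barrier in a similar spirit for dynamic regression~\cite{JPW}.

\begin{lemma}\label{lem:chol}
Let $N$ vectors $v_t$ of norm at most $1$ arrive online, given by their inner products. They can be embedded online into $m=O(\zeta^{-2}\log n)$ dimensions, in total time $N^\omega\poly(\log n/\zeta)$, so that with high probability all inner products are preserved within $\zeta$.
\end{lemma}
\begin{proof}
Error $O(\zeta)$ suffices. Assume that $N$ is a power of two. Replace $v_t$ by $\sqrt{1-\zeta}\,v_t\oplus\sqrt\zeta\,e_t$, so that the Gram matrix $G$ is positive definite. Let $\nu=\zeta/\log_2N$. Every linear map on $\cH$ below has the form $x\mapsto\sum_jf_j\ip{v_j}x$, summed over vectors that have already arrived. We store it as the matrix with columns $f_j$.

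The procedure $\textsc{Embed}(I,F,\mu)$ takes a dyadic interval $I$ and two such maps, with $\mu$ into $\R^m$. It outputs $y_t$ for $t\in I$ and returns a matrix $C_I$. Define
\[
G_I(i,j)=\ip{v_i}{v_j}-\ip{Fv_i}{Fv_j}\qquad(i,j\in I).
\]
We start at the root with $F=0$ and $\mu=0$. At a leaf $I=\{t\}$, output $y_t=\mu v_t+\sqrt{G_I}\,g_t$ with a fresh $g_t\sim\mathcal N(0,I_m/m)$, and return $C_I=G_I$. At a node of length $b$ with children $I_1,I_2$, draw fresh Gaussian projections $\Pi_1,\Pi_2$ with $O(\nu^{-2}(b+\log n))$ rows, each scaled by $(1+\nu/2)^{-1/2}$, and proceed as follows.
\begin{enumerate}
\item Let $C_1=\textsc{Embed}(I_1,\Pi_1F,\mu)$.
\item Define $(Tx)_j=\ip{v_j}x-\ip{Fv_j}{Fx}$ for $j\in I_1$. Let $Y$ have columns $y_j-\mu v_j$ for $j\in I_1$. Choose $R$ with $R^TR=C_1^{-1}$. Put $F'x=(Fx,RTx)$ and $\mu'=\mu+YC_1^{-1}T$.
\item Let $C_2=\textsc{Embed}(I_2,\Pi_2F',\mu')$.
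\item Let $B$ be the $I_1\times I_2$ block of $G_I$; its columns are the $Tv_t$. Return
\[
C_I=\begin{pmatrix}C_1&B\\B^T&B^TC_1^{-1}B+C_2\end{pmatrix}.
\]
\end{enumerate}
With high probability every projection satisfies $(1-\nu)\|z\|^2\le\|\Pi z\|^2\le\|z\|^2$ on the relevant subspace. For $\Pi_1$ this is the span of $\{Fv_t:t\in I_1\}$, and for $\Pi_2$ it is the span of $\{F'v_t:t\in I_2\}$. The maps $F$ and the matrices $C_I$ do not depend on the $g_t$. Condition on such projections.

We claim that if $G_I\succ0$, then $C_I-G_I$ is positive semidefinite with diagonal at most $\nu\log_2b$. This is clear at a leaf. Otherwise let $G_{11},G_{22}$ be the diagonal blocks of $G_I$. Since $G_I\succ0$, we have $\|Fv_t\|\le1$ for $t\in I$. So $G_{I_1}-G_{11}$ is positive semidefinite with diagonal at most $\nu$, and induction gives $C_1\succeq G_{11}$. Then
\[
S:=G_{22}-B^TC_1^{-1}B\succeq G_{22}-B^TG_{11}^{-1}B\succ0 .
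\]
The entries of $S$ are $\ip{v_i}{v_j}-\ip{F'v_i}{F'v_j}$. So $G_{I_2}-S$ is likewise positive semidefinite with diagonal at most $\nu$, and induction applies to $I_2$. The claim follows, because $C_I-G_I$ is block diagonal with blocks $C_1-G_{11}$ and $C_2-S$.

Next, the matrix with columns $y_t-\mu v_t$, $t\in I$, is a linear function of the $g_t$ with $t\in I$, and its rows are independent with law $\mathcal N(0,C_I/m)$. This also follows by induction, since for $t\in I_2$ we have $y_t-\mu v_t=YC_1^{-1}Tv_t+(y_t-\mu'v_t)$. At the root, the $y_t$ are thus distributed as a Gaussian projection of vectors with Gram matrix $C_I$. By the claim, every entry of this matrix is within $\zeta$ of $G$. This proves the error bound.

A node of length $b$ performs $O(1)$ matrix products in which one dimension is at most $N$ and the others are at most $b\,\poly(\log n/\zeta)$. It also factors and inverts $C_1$, in time $O(b^\omega)$ by block recursion. So it costs $Nb^{\omega-1}\poly(\log n/\zeta)$. There are $N/b$ such nodes, and summing over $b$ gives the bound.
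\end{proof}

\paragraph{From inner products to distances.}
We write each point as a sparse combination of short vectors, with coefficients that are Lipschitz in $\ell_1$. This is an online form of the oblivious routing used for transshipment~\cite{RGH,Fox}.

\begin{theorem}\label{thm:one}
Let $\eps\in(0,1)$. For any kernel, and points with kernel distances in $\{0\}\cup[1,\cM]$, there is an online embedding into $O(\eps^{-2}\log n)$ dimensions such that with high probability $\|y_i-y_j\|=(1\pm\eps)D_K(x_i,x_j)$ for all pairs. Its total time is $n^\omega\poly(\log(n\cM)/\eps)$.
\end{theorem}
\begin{proof}
Let $J=\lceil\log_2\cM\rceil$. For $-1\le k<J$ let $\pi_t^k$ be the weights of Lemma~\ref{lem:weights} at scale $2^k$. Let $\pi_t^J$ be the point mass at index $1$, which has the same properties at scale $2^J$. For $-1\le k<J$ define
\[
u_{kab}=\frac{\phi(x_a)-\phi(x_b)}{3\cdot2^k},\qquad\psi_t(k,a,b)=3\cdot2^k\,\pi_t^k(a)\,\pi_t^{k+1}(b).
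\]
If $\psi_t(k,a,b)\ne0$, then $\|u_{kab}\|\le1$. The weights $\pi_t^{-1}$ lie on points at distance zero from $x_t$, so the sum over $k$ telescopes to
\[
\sum_{k,a,b}\psi_t(k,a,b)\,u_{kab}=\phi(x_t)-\phi(x_1).
\]
Moreover, with $W=5\beta(J+1)$,
\[
\|\psi_i-\psi_j\|_1\le\sum_k3\cdot2^k\left(\|\pi_i^k-\pi_j^k\|_1+\|\pi_i^{k+1}-\pi_j^{k+1}\|_1\right)\le W\,d(i,j).
\]
Give each $u_{kab}$ to Lemma~\ref{lem:chol} the first time it has a nonzero coefficient, with $\zeta=\eps/W^2$. There are $N=O(nJ\log^2n)$ such vectors, and each of their inner products takes four kernel values. Let $w_{kab}$ be the resulting codes, and put $y_t=\sum\psi_t(k,a,b)w_{kab}$. Then
\[
\big|\|y_i-y_j\|^2-d(i,j)^2\big|\le\zeta\|\psi_i-\psi_j\|_1^2\le\eps\,d(i,j)^2 .
\]
Apply a final Gaussian projection and rescale $\eps$.
\end{proof}

\section{Discussion}

For every fixed accuracy, kernel values and fractional powers of the kernel distance can be embedded online in essentially the time needed to read the Gram matrix. The bounds are asymptotic and assume exact arithmetic, and the algorithms store about $n^2$ numbers. We have not run experiments.

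\subsection{Remark on Laplace Kernels}
The algorithm of Theorem~\ref{thm:snow} uses only distances. So it preserves $D_K$ itself, in nearly linear time per point, whenever $D_K^{1/\alpha}$ is a Hilbert space distance for some $\alpha<1$. An example is $K=e^{-r}$, where $r$ is the distance of any other kernel. Here $D_K^2=2(1-e^{-r})$, and
\[
(1-e^{-r})^2=\frac1{\sqrt\pi}\int_0^\infty(1-e^{-sr^2})\left(e^{-1/(4s)}-e^{-1/s}\right)s^{-3/2}\,ds .
\]
Thus $D_K^4$ is a positive mixture of squared Gaussian kernel distances, and we may take $\alpha=1/2$.

\subsection{Remark on the Remaining Gaps}
We do not know whether nearly linear time per point is possible with polynomial dependence on $1/\eps$. By the proof of Theorem~\ref{thm:one}, such an improvement of Theorem~\ref{thm:add} would also give nearly linear time for $\alpha=1$. We also leave open whether the dependence on $\cM$ can be removed, and whether the points may be chosen in response to earlier codes.

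\end{document}
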